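\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Direct Proof of Asymptotic Normality for the Gram Matrix\\
under Heterogeneous Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many dimension reduction methods see the data only through the Gram matrix, which becomes biased when entries are missing. Ling, Liu and Xue corrected this bias for heterogeneous missingness probabilities, and proved by verifying Lindeberg's condition that the corrected entries are asymptotically normal and consistent. We first note that all the summands in an entry are thinned copies of one random variable, and then obtain the normal limit by expanding the characteristic function of that one variable. The proof invokes no central limit theorem, needs no truncation, and treats diagonal and off-diagonal entries together. It works whenever the expected number of jointly observed features diverges, which is weaker than the original assumption of linear growth.
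\end{abstract}

\section{Introduction}\label{s:intro}

The Gram matrix is the input to many dimension reduction (DR) methods, including dual principal components analysis and the Gaussian process latent variable model (GPLVM) \citep{gplvm}. Its behaviour under missingness has therefore been studied from several directions, such as the estimation of singular vectors \citep{svdpca,primePCA} and the fluctuations of the spectrum \citep{li}. Working with GPLVM, \citet{ling} allowed each entry of the data matrix its own probability of being observed, and rescaled the Gram matrix to make it unbiased. Their main theorem (their Proposition~3) states that each standardised entry is asymptotically normal as the number of features grows. Consistency is deduced from it.

This paper concerns the proof of that theorem. With heterogeneous probabilities, the summands in a Gram entry are not identically distributed, so the original proof turns to Lindeberg's central limit theorem (CLT) and estimates a series of truncated moments. These can all be avoided. The $s$-th summand is a copy of a fixed variable $w$, kept with some probability $q_s$ and otherwise replaced by zero. If $1+z$ is the characteristic function of $w$, then that of the Gram entry is, near the origin,
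\[
\prod_s(1+q_sz)=\exp\Big\{Qz-\tfrac12Rz^2+O(Q|z|^3)\Big\},
\qquad Q=\sum_s q_s,\quad R=\sum_s q_s^2 .
\]
The first two terms produce the exact mean and variance. The variance is at least a constant times $Q$, so the remainder disappears on standardising.

The ingredients of this calculation are classical. Sums of this form are called Poisson-binomial random sums, and the product formula appears, for instance, in \citet[proof of Lemma~6]{korolev}. Cutting off the series for its logarithm is the device behind the actuarial approximations of \citet{kornya} and \citet{hipp}. Normal limits for random sums go back to \citet{robbins}, and rates were given by \citet{korolev}, \citet{dobler} and \citet{shevtsova}. Accordingly, we do not claim a new limit theorem for random sums. Our contribution is a short and complete derivation of the results of \citet{ling}. First, we reduce the complete-data model to one function $z$ (sec.\ref{ss:complete}). Secondly, we obtain the variance bounds, asymptotic normality and consistency from one identity (sec.\ref{ss:hetero}). We then identify the exact requirement on the input dimension (sec.\ref{ss:dim}) and compare the argument with the other available proofs (sec.\ref{s:compare}).

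\section{Properties of the unbiased estimator}\label{s:method}

We begin with complete data, then introduce missingness and state the results, and end with the role of the input dimension. The proofs are collected in sec.\ref{s:proofs}. We write $\iota=\sqrt{-1}$.

Besides Taylor's formula and Chebyshev's inequality, the main argument uses only L\'evy's continuity theorem \citep[Theorem~26.3]{billingsley}, in the following form: if $\E e^{\iota tZ_D}\to e^{-t^2/2}$ for every real $t$, then $Z_D$ converges in distribution to $\mathcal N(0,1)$.

\subsection{For complete data}\label{ss:complete}

Let $\tilde Y=(\tilde y_{is})$ be an $N\times D$ matrix whose columns are independent $\mathcal N(\mathbf 0,K)$ vectors. Both $N$ and $K$ are fixed, and $D\to\infty$. The matrix $K$ may be singular, but its diagonal entries are positive, since otherwise the standardised Gram entries are undefined.

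Fix a pair $(i,j)$, where $i=j$ is allowed. The products $w_s=\tilde y_{is}\tilde y_{js}$ are independent copies of one variable $w$, with
\begin{equation}\label{eq:moments}
a:=\E w=K_{ij},\qquad b:=\E w^2=K_{ii}K_{jj}+2K_{ij}^2,\qquad
\sigma^2:=b-a^2>0 .
\end{equation}
The value of $b$ is a case of the formula of \citet{isserlis} and is checked in sec.\ref{p:1}. As $\E w^2<\infty$, the characteristic function of $w$ is twice differentiable, and Taylor's formula gives
\begin{equation}\label{eq:z}
z(u):=\E e^{\iota uw}-1=\iota au-\tfrac12bu^2+o(u^2),\qquad u\to0 .
\end{equation}

\subsection{For data with heterogeneous missingness}\label{ss:hetero}

The observed matrix $Y$ and its Gram matrix $G$ are given by
\begin{equation}\label{eq:model}
y_{is}=h_{is}\tilde y_{is},\qquad h_{is}\sim\mathrm{Bernoulli}(p_{is}),
\qquad G=YY^T .
\end{equation}
As in the analysis of \citet{ling}, the $p_{is}\in(0,1]$ are deterministic, and the $h_{is}$ are independent of one another and of $\tilde Y$. Except in sec.\ref{ss:dim}, we also allow the $p_{is}$ to depend on $D$.

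The entry $G_{ij}$ is the sum of the independent variables $x_s=y_{is}y_{js}=h_{is}h_{js}w_s$, for $s=1,\dots,D$. Put
\[
q_s=\mathbb P(h_{is}h_{js}=1)=
\begin{cases}p_{is}p_{js},&i\ne j,\\ p_{is},&i=j,\end{cases}
\qquad Q=\sum_{s=1}^Dq_s,\qquad R=\sum_{s=1}^Dq_s^2 .
\]
Thus $Q$ is the expected number of features observed in both rows, and $R\le Q$.

\begin{prop}\label{prop1}
Under the model in~\eqref{eq:model},
\begin{equation}\label{eq:thin}
\E x_s=q_sa,\qquad \E x_s^2=q_sb,\qquad \E e^{\iota ux_s}=1+q_sz(u).
\end{equation}
Hence $\E G_{ij}=aQ$, and $S^2:=\sum_{s=1}^D\Var(x_s)=\Var(G_{ij})$ satisfies
\begin{equation}\label{eq:S}
S^2=bQ-a^2R,\qquad \sigma^2Q\le S^2\le bQ .
\end{equation}
\end{prop}

The bias-corrected Gram matrix of \citet{ling} has entries $\tilde G_{ij}=G_{ij}/Q$, with $Q$ computed for the pair $(i,j)$.

\begin{prop}\label{prop2}
The estimator $\tilde G_{ij}$ is unbiased for $K_{ij}$, and
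\begin{equation}\label{eq:bounds}
\frac{\sigma^2}{Q}\;\le\;\Var(\tilde G_{ij})=\frac bQ-\frac{a^2R}{Q^2}
\;\le\;\frac bQ-\frac{a^2}{D}.
\end{equation}
If $a=0$, both bounds are attained. Otherwise, the lower bound is attained exactly when all the $q_s$ are $1$, and the upper bound exactly when all the $q_s$ are equal.
\end{prop}

Substituting~\eqref{eq:moments} into~\eqref{eq:bounds} gives both the diagonal and the off-diagonal bounds of \citet[Proposition~2]{ling}. The main theorem is as follows.

\begin{prop}\label{prop3}
If $Q\to\infty$ as $D\to\infty$, then
\begin{equation}\label{eq:clt}
Z_{ij,D}:=\frac{\sum_{s=1}^D(x_s-\E x_s)}{\big[\sum_{s=1}^D\Var(x_s)\big]^{1/2}}
=\frac{G_{ij}-aQ}{S}\ \overset{dist.}{\longrightarrow}\ \mathcal N(0,1).
\end{equation}
In particular, \eqref{eq:clt} holds if $\sum_{s=1}^Dp_{is}p_{js}\asymp D$, that is, if $D^{-1}\sum_{s=1}^Dp_{is}p_{js}$ lies between two positive constants for all large $D$.
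\end{prop}

\begin{corollary}\label{cor1}
If $Q\to\infty$, then $\tilde G_{ij}\to K_{ij}$ in mean square and in probability. If $Q\to\infty$ for every pair $(i,j)$, then $\tilde G\to K$ in probability.
\end{corollary}

The last sentence of Proposition~\ref{prop3} is the theorem of \citet{ling}. Their statement writes the mean $\E x_s$ as $p_{is}p_{js}K_{ij}$. For $i=j$ this has to be read as $p_{is}K_{ii}$, the value in their Proposition~1. Their criterion for the uncorrected matrix holds without any growth assumption.

\begin{corollary}\label{cor2}
We have $G/D\to K$ in probability if and only if $D^{-1}\sum_{s=1}^Dp_{is}p_{js}\to1$ for every pair $(i,j)$.
\end{corollary}

Gaussianity enters these results only through~\eqref{eq:moments}. The proof of Proposition~\ref{prop3} therefore applies unchanged to any independent and identically distributed columns with $0<\Var(w)<\infty$.

\subsection{Role of the input dimension $D$}\label{ss:dim}

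By~\eqref{eq:bounds}, the variance of $\tilde G_{ij}$ is of exact order $1/Q$, so additional features help to the extent that they increase $Q$. For example, $p_{is}=s^{-1/2}$ gives $Q\sim\log D$ off the diagonal. This case is covered by Proposition~\ref{prop3}, although the linear growth assumption fails. The next result, which is not needed for those above, shows that one cannot go further.

\begin{prop}\label{prop4}
Suppose that the $p_{is}$ do not depend on $D$ and that $Q$ stays bounded. Then $Z_{ij,D}$ does not converge in distribution to $\mathcal N(0,1)$, and $\tilde G_{ij}$ does not converge in probability to $K_{ij}$.
\end{prop}

\section{Comparison with other proofs}\label{s:compare}

All the routes to Proposition~\ref{prop3} start from the mean and variance of the summands. Table~\ref{tb:routes} lists what each needs in addition.

\begin{table}[ht]
\centering\small
\caption{Routes to Proposition~\ref{prop3}.}\label{tb:routes}
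\begin{tabular}{lll}
\toprule
Route & Theorem invoked & What remains to be done\\
\midrule
\citet{ling} & Lindeberg's CLT & truncated second moments on both tails\\
Third moments & Lyapunov's CLT & centred third absolute moments\\
Random sums & CLTs of \citet{robbins} & limiting behaviour of the number of terms\\
This paper & continuity theorem & expansion of $\log(1+q_sz)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The original proof.} \citet{ling} separate the Lindeberg sum into a missing part and an observed part. The observed part is split into two tails, and the upper tail is expanded into three terms, each handled by dominated or bounded convergence. The lower tail and the diagonal entries require the argument to be repeated. Lindeberg's theorem then gives normality, and Slutsky's theorem gives consistency. None of these steps occurs here, and consistency no longer depends on normality.

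\textbf{Third moments.} The shortest alternative we know is the routine verification of Lyapunov's condition,
\[
S^{-3}\sum_{s=1}^D\E|x_s-\E x_s|^3\le 8QS^{-3}\,\E|w|^3\le 8\sigma^{-3}Q^{-1/2}\,\E|w|^3 .
\]
This takes one line, but it leaves the whole normal approximation to a CLT for non-identical summands \citep[Theorems~27.2 and~27.3]{billingsley}. The standard proof of that CLT expands $D$ different characteristic functions, sums their remainders, shows that the largest variance is negligible, and compares the product with an exponential, before applying the same continuity theorem. The proof in sec.\ref{p:3} replaces both the verification and the CLT. It expands one characteristic function, and the inequality $q_s\le1$ supplies all the uniformity required. It needs neither a third moment nor a negligibility argument.

\textbf{Random sums.} The entry $G_{ij}$ is distributed as a sum of $n=\sum_sh_{is}h_{js}$ independent copies of $w$. To apply the results of \citet{robbins}, as summarised by \citet[Section~2]{dobler}, one proves a CLT for $n$ and treats separately the case where $\Var(n)=Q-R$ does not diverge. The bounds of \citet{korolev} rest on truncation and the Berry--Esseen inequality, and concern centred summands, which here means $K_{ij}=0$. Those of \citet{shevtsova} use a sharp third-moment inequality, and those of \citet{dobler} use Stein's method. These longer arguments yield rates of convergence, which neither \citet{ling} nor this paper provides for~\eqref{eq:clt}.

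\section{Conclusion}\label{s:conclusion}

Heterogeneous missingness changes the law of a summand in the Gram matrix only through the scalar $q_s$ in $1+q_sz$. As a result, the textbook proof of the CLT for identically distributed variables carries over once a second term of the logarithm is kept. This gives the theorem of \citet{ling} for all entries, with linear growth relaxed to $Q\to\infty$.

\section{Supplementary Material}

\subsection{Proofs}\label{s:proofs}

The main theorem requires only sec.\ref{p:1} and sec.\ref{p:3}.

\subsubsection{Proof for Proposition~\ref{prop1}}\label{p:1}

To check~\eqref{eq:moments}, write $\tilde y_{js}=c\,\tilde y_{is}+\xi$ with $c=K_{ij}/K_{ii}$. Then $\xi$ is centred Gaussian, is independent of $\tilde y_{is}$, and has variance $\tau^2=K_{jj}-c^2K_{ii}\ge0$. Hence
\[
b=3c^2K_{ii}^2+K_{ii}\tau^2=K_{ii}K_{jj}+2K_{ij}^2 .
\]

The variable $h_{is}h_{js}$ is Bernoulli$(q_s)$ and independent of $w_s$, so
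\[
\E f(x_s)=(1-q_s)f(0)+q_s\,\E f(w).
\]
Taking $f(x)=x$, $x^2$ and $e^{\iota ux}$ gives~\eqref{eq:thin}. Summing $\Var(x_s)=q_sb-q_s^2a^2$ and using $0\le R\le Q$ gives~\eqref{eq:S}. \hfill$\square$

\subsubsection{Proof for Proposition~\ref{prop2}}

By Proposition~\ref{prop1}, $\tilde G_{ij}$ has mean $a$ and variance $b/Q-a^2R/Q^2$. The bounds and their equality cases follow from
\[
Q-R=\sum_{s=1}^Dq_s(1-q_s)\ge0,\qquad
R-\frac{Q^2}{D}=\sum_{s=1}^D\Big(q_s-\frac QD\Big)^2\ge0 ,
\]
together with $q_s>0$. \hfill$\square$

\subsubsection{Proof for Proposition~\ref{prop3}}\label{p:3}

For complex $|\zeta|\le\frac12$, the power series of the logarithm gives $|\log(1+\zeta)-\zeta+\frac12\zeta^2|\le|\zeta|^3$. Let $u$ be so small that $z=z(u)$ has $|z|\le\frac12$, and take $\zeta=q_sz$. By independence, \eqref{eq:thin} and $q_s^3\le q_s$,
\begin{equation}\label{eq:product}
\E e^{\iota uG_{ij}}=\prod_{s=1}^D(1+q_sz)
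=\exp\big(Qz-\tfrac12Rz^2+\rho\big),\qquad|\rho|\le Q|z|^3 .
\end{equation}
By~\eqref{eq:z},
\[
z=\iota au-\tfrac12bu^2+o(u^2),\qquad z^2=-a^2u^2+o(u^2),\qquad |z|^3=o(u^2).
\]
These three remainders depend on neither $D$ nor the $q_s$, and each enters~\eqref{eq:product} with a coefficient of modulus at most $Q$. Since $bQ-a^2R=S^2$, it follows that
\[
\E e^{\iota u(G_{ij}-aQ)}=\exp\big(-\tfrac12S^2u^2+r\big),
\qquad |r|\le Qu^2\eta(u),
\]
where $\eta$ is a fixed function with $\eta(u)\to0$ as $u\to0$.

Now fix $t\ne0$ and put $u=t/S$. By~\eqref{eq:S}, $Qu^2\le t^2/\sigma^2$. As $Q\to\infty$, this gives first $u\to0$ and then $r\to0$. Therefore $\E e^{\iota tZ_{ij,D}}\to e^{-t^2/2}$, which is trivially true for $t=0$ as well, and the continuity theorem yields~\eqref{eq:clt}. The last assertion of the proposition follows from $Q\ge\sum_{s=1}^Dp_{is}p_{js}$. \hfill$\square$

\subsubsection{Proof for Corollary~\ref{cor1}}

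By~\eqref{eq:bounds}, $\E(\tilde G_{ij}-K_{ij})^2\le b/Q\to0$. Chebyshev's inequality gives convergence in probability, and the matrix has finitely many entries. \hfill$\square$

\subsubsection{Proof for Corollary~\ref{cor2}}

The variable $G_{ij}/D$ has mean $K_{ij}Q/D$ and variance at most $b/D$. It therefore tends to $K_{ij}$ in probability exactly when $K_{ij}(Q/D-1)\to0$.

If the stated condition holds, then $Q/D\to1$ for every pair, because $\sum_sp_{is}p_{js}\le Q\le D$. Conversely, if $G/D\to K$ in probability, the diagonal entries give $D^{-1}\sum_sp_{is}\to1$ for every $i$. Averaging $p_{is}+p_{js}-1\le p_{is}p_{js}\le1$ over $s$ gives the condition. \hfill$\square$

\subsubsection{Proof for Proposition~\ref{prop4}}

Since $\sum_{s\ge1}\E|x_s|=\E|w|\sum_{s\ge1}q_s<\infty$, the entry $G_{ij}$ converges almost surely to $x_1+T$, where $T=\sum_{s\ge2}x_s$ is independent of $x_1$. Both $Q$ and $S$ increase to finite positive limits. It is thus enough to show that $x_1+T$ is neither Gaussian nor constant.

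In the notation of sec.\ref{p:1}, integrating out $\xi$ gives
\[
\E e^{\lambda w}=\E\exp\big\{(\lambda c+\tfrac12\lambda^2\tau^2)\,\tilde y_{i1}^2\big\}.
\]
As $K_{jj}>0$, the numbers $c$ and $\tau$ are not both zero. Some real $\lambda$ therefore satisfies $\lambda c+\frac12\lambda^2\tau^2\ge1/(2K_{ii})$, which makes $\E e^{\lambda w}$ infinite. For this $\lambda$,
\[
\E e^{\lambda(x_1+T)}\ge q_1\,\E e^{\lambda w}\,\E e^{\lambda T}=\infty ,
\]
whereas Gaussian and constant variables have all exponential moments finite. \hfill$\square$

\end{document}
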